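# The Exact Speedup Cost of Independent Mode Switches in Flexible Mixed-Criticality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flexible mixed-criticality (FMC) model, high-criticality tasks switch mode one at a time, and a user-specified strategy lowers the service levels of low-criticality tasks after each switch. We ask how fast a uniprocessor must be for an on-line scheduler to honor every strategy that a clairvoyant scheduler can honor at unit speed. With $n$ high-criticality tasks, constrained deadlines and processor sharing allowed, the answer is exactly
$$s_n=1+\frac{\sqrt{4n^2+1}-1}{2n},$$
which rises from the golden ratio to 2. The lower bound already holds for sporadic tasks that are dropped in a fixed order. For strategies that scale all budgets uniformly, we obtain a factor that tends to about 1.678. It is exact for every $n$ for job sets and for periodic tasks with offsets, and for sporadic tasks the limit lies between 1.66 and 1.678. One algorithm, which needs no knowledge of future releases, attains both bounds. For implicit-deadline sporadic tasks, the factor is $4/3$ for every $n$.

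## 1 Introduction

In a dual-criticality system [2], each high-criticality task has an optimistic and a pessimistic worst-case execution time (WCET). The scheduler finds out which one applies only by running the task. The cost of this ignorance is measured by the *speedup factor*: the processor speed at which an on-line scheduler can match a clairvoyant one. In the classic model, the first overrun cancels all low-criticality work. The optimal factor is then $\varphi=(1+\sqrt5)/2$ for general deadlines [3] and $4/3$ for implicit deadlines [5], however many tasks there are.

The FMC model of Chen et al. [1] replaces this single switch by a sequence of switches. An overrun changes the mode of one task only, and low-criticality budgets are then reduced according to a tuning strategy chosen by the user. Two strategies are proposed in [1]: dropping tasks off in a fixed order, and scaling all budgets uniformly. This raises two questions.

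- First, does the cost of scheduling on-line grow with the number of tasks that switch independently?
- Second, does it depend on which of the two strategies is used?

In this paper, we answer both questions. For implicit deadlines, the setting of [1], a short argument shows that the factor remains $4/3$. For constrained deadlines, both answers are yes. With $n$ high-criticality tasks, the optimal factor over all strategies is

$$s_n=1+\frac{\sqrt{4n^2+1}-1}{2n}=2-\frac1{2n}+O(n^{-2}),\tag{1}$$

and dropping-off is a worst case. Worst-case reservation always succeeds at speed 2, so the advantage of any scheduler over reservation vanishes, in this measure, as $n$ grows.

For uniform tuning, the optimal factor is the solution $\bar s_n\in[\varphi,2)$ of

$$s=1+\frac1s+\frac{n-1}{2n}\Big(1-\frac1s\Big)^2.\tag{2}$$

It increases to the real root of $2s^3=3s^2+1$, about 1.678. Our matching lower bound for (2) uses fixed release times, and for sporadic releases a small gap remains.

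## 2 Related Work

Baruah et al. [3] proved that $\varphi$ is optimal for classic dual-criticality job sets, and Li and Baruah [4] extended their algorithm to sporadic tasks. The factor $4/3$ for implicit deadlines is due to [5]. Fluid scheduling [13] attains it as well [14], and has been applied to degraded budgets [15]. All of these results concern one global mode switch.

Task-level and component-level switches are studied in [1], [6], [7], [8], [9]. The closest work is MC-ADAPT, by Lee et al. [6], from which we take the idea of comparing schedulers scenario by scenario. It reports a factor of about 1.62 for implicit deadlines when the scheduler chooses which tasks to drop. We know of no earlier speedup bound for independent switches with constrained deadlines, apart from the lower bound $\varphi$ and the trivial upper bound 2.

In the semi-clairvoyant model, a job reveals its mode on arrival. Agrawal et al. [10] obtained the factor $3/2$ for this model, and Baruah and Ekberg [11] added graceful degradation to it. Agrawal, Thai and Zhao [12] proved the tight factor $2-2^{1-m}$ for $m$ criticality levels. Our model has only two levels, never drops a task that can overrun, and reveals an overrun only through execution.

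Our lower bounds combine the two-run argument of [3] with a chain of late releases in the spirit of [10]. Comparison with a slower reference schedule is standard in resource augmentation [16]. The new ingredients are the algorithm of Section 4 and the analysis that counts mode switches.

## 3 System Models and Background

### 3.1 FMC constrained-deadline task model

**Task model.** The task set $\gamma=\gamma_{LO}\cup\gamma_{HI}$ runs on one processor, and $|\gamma_{HI}|\le n$ with $n\ge1$. Task $\tau_i$ has a relative deadline $D_i$ and a WCET $C_i^{LO}>0$. A high-criticality task also has a WCET $C_i^{HI}\ge C_i^{LO}$. A job released at $r$ has the *window* $[r,r+D_i)$.

The system specifies which release sequences are legal. We require only that the windows of any one task be disjoint. This covers sporadic tasks with $D_i\le T_i$, periodic tasks with offsets and $D_i\le T_i$, and job sets, in which each task has one job.

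**Service level.** For $S\subseteq\gamma_{HI}$, a *strategy* assigns each low-criticality task a service level $z_i(S)\in[0,1]$. We assume that $z_i(\emptyset)=1$ and that $z_i(S)$ does not increase as $S$ grows.

A strategy is *uniform* if $z_i(S)=z(S)$ for all $i$. It is *dropping-off* if all levels are 0 or 1 and tasks are dropped in a fixed order. The classic model is the case $z(S)=0$ for all $S\ne\emptyset$.

### 3.2 Execution semantics

A high-criticality job *overruns* when it has executed for $C_i^{LO}$ without finishing. Let $S(t)$ be the set of tasks that have overrun by time $t$. A scheduler is *correct* if, in every run:

- each high-criticality job receives its actual demand, which is at most $C_i^{HI}$, by its deadline;
- each low-criticality job with deadline $d$ finishes or receives $z_i(S(d))C_i^{LO}$ by $d$.

An *on-line* scheduler learns demands only by executing jobs. It may share the processor among jobs (see Section 6.4).

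The system may also return to low-criticality mode when no job is pending, as in [1]. Our algorithm is then restarted, and our lower bounds are unaffected, so we leave such returns out of the notation.

### 3.3 Speedup factor

Let $\gamma(S)$ be the ordinary task system with WCET $C_i^{HI}$ for tasks in $S$, $C_i^{LO}$ for the other high-criticality tasks, and $z_i(S)C_i^{LO}$ for low-criticality tasks.

**Definition 1.** A system, including its strategy, is *feasible* if the following holds for every $S$, every legal release sequence and every interval $I$: the jobs of $\gamma(S)$ whose windows lie in $I$ have total WCET at most $|I|$.

Equivalently, unit-speed EDF meets all deadlines of every $\gamma(S)$ [17], [18]. This is the usual clairvoyant benchmark, in which the scheduler knows the final set $S$ and owes only the service levels for that set. Feasibility is necessary for correctness at unit speed, since the jobs may have exactly the demands of $\gamma(S)$.

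**Definition 2.** The *optimal speedup factor* of a class of systems is the infimum of the speeds at which every feasible system of the class has a correct on-line scheduler.

## 4 FMC-PP Scheduling Algorithm

Two things can go wrong in an FMC schedule. Low-criticality work may be done early and then turn out not to be owed, and an overrun may be discovered late. FMC-PP *paces* low-criticality jobs to limit the first effect and *probes* high-criticality jobs to limit the second.

**Off-line step.** Choose a speed $s$ and a probing rate $\alpha$.

- *General setting.* Let $s=s_n$, and let $\alpha=(\sqrt{4n^2+1}-2n+1)/2$. This is the root in $(\frac12,1)$ of $(1-\alpha)(n+\alpha)=n\alpha$, and
$$2-s_n=\frac{1-\alpha}{n}=\frac{\alpha}{n+\alpha}.\tag{3}$$
- *Uniform setting.* Let $s=\bar s_n$ and $\alpha=1/\bar s_n$. The left side of (2) minus the right side is increasing for $s\ge1$, nonpositive at $\varphi$ and positive at 2, so $\bar s_n$ is well defined.

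In both settings, $\frac12<\alpha<1$ and $s>\alpha+\frac12$.

**Run-time step.** Simulate two unit-speed EDF schedules:

- $\sigma_{LO}$ contains all jobs, each with size $C_i^{LO}$;
- $\sigma_{HI}$ contains the high-criticality jobs, each with size $C_i^{HI}$.

Both depend only on past releases. A job *owns* the instants at which such a schedule runs it. By feasibility, the time it owns lies in its window and equals its size.

At time $t$, divide the real processor as follows.

1. **Pace.** If a job of a low-criticality task $\tau_i$ owns $t$ in $\sigma_{LO}$, give it rate $(z_i(S(t))-\frac12)^+$, where $x^+=\max(x,0)$.
2. **Probe.** If an unfinished job of a task outside $S(t)$ owns $t$ in $\sigma_{HI}$, give it rate $\alpha$.
3. **EDF.** Give the rest of the speed $s$ to the *queued* job with the earliest deadline.

A high-criticality job is queued from its release until it finishes. A low-criticality job is queued from its release until Rule 3 has given it $\min(z_i(S(t)),\frac12)\,C_i^{LO}$. This quota never increases, so no job re-enters the queue. Capacity assigned to a low-criticality job that no longer needs it is left idle but counted as given.

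### 4.1 Motivational example

**Example 1.** Consider the following four jobs, where $\varepsilon$ is negligible. The first overrun drops $J_1$ and the second drops $J_2$.

| Job | Criticality | Window | $C^{LO}$ | $C^{HI}$ |
|---|---|---|---|---|
| $J_1$ | LO | $[0,1)$ | 1 | |
| $J_2$ | LO | $[0,2)$ | 1 | |
| $J_3$ | HI | $[1,2)$ | $\varepsilon$ | 1 |
| $J_4$ | HI | $[0,2.5)$ | 0.5 | 1.5 |

Up to $\varepsilon$, every scenario fits on a unit-speed processor. Suppose that $J_3$ overruns. Dropping $J_1$ then saves nothing, so an on-line scheduler owes three units of work by time 2.

At a speed below $7/4$, it cannot also find out by time 2 whether $J_4$ overruns. If $J_4$ does overrun, 4.5 units are due by time 2.5, which requires speed 1.8. Two switches therefore already cost more than $\varphi$.

## 5 Schedulability Test Condition

### 5.1 Main results

**Theorem 1.** *FMC-PP in the general setting, at speed $s_n$, is correct for every feasible system with at most $n$ high-criticality tasks.*

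**Theorem 2.** *FMC-PP in the uniform setting, at speed $\bar s_n$, is correct for every feasible system with at most $n$ high-criticality tasks and a uniform strategy.*

After rescaling, these are schedulability tests for a unit-speed processor. It suffices that the demand of each $\gamma(S)$ in each interval $I$ be at most $|I|/s_n$, or $|I|/\bar s_n$ under uniform tuning. Neither the order nor the times of the overruns enter the test.

### 5.2 The proof of correctness

#### 5.2.1 Challenges

Feasibility constrains each scenario separately, whereas one run passes through up to $n+1$ scenarios and does work for each. We show that probing reveals high-criticality demand at a steady rate. Since service levels change only at mode switches, a long time between switches is then possible only if the system has unused capacity.

#### 5.2.2 Concepts and notation

Consider a low-criticality job that has left the queue by its deadline $d$, and put $z=z_i(S(d))$. It receives at least $\min(z,\frac12)C_i^{LO}$ from Rule 3 and at least $(z-\frac12)^+C_i^{LO}$ from Rule 1. These sum to $zC_i^{LO}$. Hence it suffices to prove that no job is still queued at its deadline.

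Suppose otherwise, and let $t_f$ be the earliest such deadline. Let $t_0$ be the earliest time such that, at every instant of $[t_0,t_f]$, some job with deadline at most $t_f$ is queued. Shift time, and rescale time and work, so that $[t_0,t_f]=[0,1]$. Call a job *inner* if its window lies in $[0,1]$.

**Proposition 1.** *Every job with deadline at most 1 that is queued at some instant of $[0,1]$ is inner.*

*Proof.* If it were released before 0, it would be queued from its release until 0, contradicting the choice of $t_0$. ∎

Let $A$ and $L$ be the sums of $C_i^{LO}$ over the inner high-criticality jobs and the inner low-criticality jobs, respectively. Put $N=1-A$. Feasibility gives $L\le N$.

Call a high-criticality job *heavy* if its actual demand exceeds $C_i^{LO}$. Let $m\le n$ be the number of tasks that have a heavy inner job, and order these tasks by the time of their first overrun. Let $\hat t^{\,k}$ be that time for the $k$-th task. We replace it by 0 if it is negative, and by 1 if the task has not overrun by time 1. Put $\hat t^{\,0}=0$ and $\hat t^{\,m+1}=1$.

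For $0\le k\le m$, define:

- *stage* $k$, the possibly empty interval $[\hat t^{\,k},\hat t^{\,k+1})$;
- $S_k$, the set of the first $k$ of these tasks, so that $S_k\subseteq S(t)$ throughout stage $k$;
- $K_k=A+\sum(C_i^{HI}-C_i^{LO})$, summed over the heavy inner jobs of tasks in $S_k$;
- $Z_k=\sum z_i(S_k)C_i^{LO}$, summed over the inner low-criticality jobs.

Feasibility of $\gamma(S_k)$ on $[0,1]$ gives

$$Z_k\le 1-K_k.\tag{4}$$

Put
$$g=1-K_m\ge0,\qquad q=g+A/\alpha.$$
Let $P$ be the capacity assigned by Rule 1 in $[0,1]$. Let $\Omega$ be the capacity assigned by Rule 2 in $[0,1]$ to jobs that are not inner.

**Proposition 2.** $L/2+P>s-1+g-\Omega$.

*Proof.* All $s$ units of capacity in $[0,1]$ are assigned, and by Proposition 1, Rule 3 serves only inner jobs. The inner high-criticality jobs receive at most $K_m=1-g$ in total. The inner low-criticality jobs receive at most $L/2$ from Rule 3. One of these two bounds is strict, because an inner job is still queued at time 1. The remaining capacity is $P+\Omega$. Thus $s<1-g+L/2+P+\Omega$. ∎

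#### 5.2.3 Bounds for high-criticality tasks

The first lemma says that a mode switch cannot come late unless much high-criticality demand is already known.

**Lemma 1.** *For $0\le k\le m$, we have $\hat t^{\,k+1}\le K_k-A+q$.*

*Proof.* Put $t=\hat t^{\,k+1}$. The claim is clear if $t=0$, so let $t>0$. Let $M$ be the sum of $C_i^{HI}$ over the inner high-criticality jobs. In $\sigma_{HI}$, these jobs own $M$ units of $[0,1]$, and hence at least $t-(1-M)$ units of $[0,t)$.

Consider a heavy inner job of a task outside $S_k$. Its task does not overrun before $t$. The job is therefore unfinished before $t$, and it receives at most $C_i^{LO}$ by $t$. It is probed at rate $\alpha$ at every instant that it owns before $t$, so it owns at most $C_i^{LO}/\alpha$ units of $[0,t)$.

Every other inner high-criticality job owns at most
$$C_i^{HI}\le C_i^{LO}/\alpha+(C_i^{HI}-C_i^{LO})$$
units. Over these other jobs, the differences $C_i^{HI}-C_i^{LO}$ sum to $(M-A)-(K_m-K_k)$. Therefore
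$$t-1+M\le A/\alpha+M-A-K_m+K_k,$$
which rearranges to the claim. ∎

The second lemma bounds the capacity lost by probing jobs that are not inner.

**Lemma 2.** *We have $\Omega\le\alpha g$. If $m=n$, then $\Omega=0$.*

*Proof.* Since $M\ge K_m$, jobs that are not inner own at most $1-M\le g$ units of $[0,1]$ in $\sigma_{HI}$. This gives the first claim.

Suppose that $m=n$, so that every high-criticality task has a heavy inner job $J$. Let $J'$ be a job of the same task that is not inner. Their windows are disjoint, so there are two cases.

**Case 1** ($J'$ precedes $J$). The deadline of $J'$ is below 1. By Proposition 1, $J'$ has finished by time 0.

**Case 2** ($J'$ follows $J$). If $J'$ is released before time 1, then the deadline of $J$ is below 1 and has been met. Since $J$ is heavy, the task has overrun by the release of $J'$.

In neither case is $J'$ probed during $[0,1)$. ∎

#### 5.2.4 Bounds for low-criticality tasks

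**Lemma 3.** *In the general setting, $L/2+P\le s-1+g-\Omega$.*

*Proof.* Weight each instant of stage $k$ by $z_i(S_k)$ if an inner job of a low-criticality task $\tau_i$ owns it in $\sigma_{LO}$, and by 0 otherwise. Let $W_k$ be the integral of this weight over stage $k$. Put $W=\sum_kW_k$ and $v=N-W$. Since $W\le L\le N$, we have $v\ge0$.

For $z\in[0,1]$ we have $(z-\frac12)^+\le z/2$. Thus Rule 1 assigns at most $W/2$ to inner jobs. The other jobs own at most $N-L$ units of $[0,1]$ in $\sigma_{LO}$ and are paced at rate at most $\frac12$. Hence

$$L/2+P\le (N+W)/2=1-A-v/2.\tag{5}$$

By monotonicity of the strategy, (4) and Lemma 1,
$$\sum_{j\ge k}W_j\le Z_k\le1-K_k,\qquad \sum_{j\le k}W_j\le\hat t^{\,k+1}\le K_k-A+q.$$
The first inequality gives $W_m\le g$, and the second gives $W_0\le q$. Adding them gives $W+W_k\le N+q$, so $W_k\le v+q$ for every $k$.

It follows that $W\le q+(m-1)(v+q)+g$ if $m\ge1$, and $W\le g$ if $m=0$. Since $1=A+v+W$, in both cases
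$$1\le(m+1)g+nv+(1+n/\alpha)A.$$
Multiply by $\eta=2-s_n$ and use (3) and $\alpha>\frac12$:
$$\eta\le(m+1)\eta g+v/2+A.$$

If $m<n$, then $(m+1)\eta g\le(1-\alpha)g\le g-\Omega$ by Lemma 2. If $m=n$, then $\Omega=0$ and $(n+1)\eta\le2(1-\alpha)<1$, so the same bound holds.

Thus $A+v/2\ge\eta-g+\Omega$. Substituting this in (5) proves the lemma. ∎

Under uniform tuning, every reduction applies to the jobs that have yet to be paced. This gives a stronger bound.

**Lemma 4.** *In the uniform setting, with a uniform strategy, $L/2+P\le s-1+g-\Omega$.*

*Proof.* Put $y=s-1$, $b=1-\alpha<\frac12$ and $c=\frac{n-1}{2n}b^2$. By (2) and $\alpha=1/s$,

$$y=\alpha+c,\qquad b-c=1-y,\qquad b/\alpha=y.\tag{6}$$

**Step 1 (the saving).** Write $z_k=z(S_k)$ and $\zeta_k=\max(z_k,\frac12)$, so that $\zeta_0=1$ and $Z_k=z_kL$. Let $x_k$ be the length of the part of stage $k$ that is not owned by an inner high-criticality job in $\sigma_{LO}$. Then $\sum_kx_k=N$. With $X_k=\sum_{j>k}x_j$, summation by parts gives

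$$P\le\sum_{k=0}^m x_k\big(\zeta_k-\tfrac12\big)=\frac N2-E,\qquad\text{where } E=\sum_{k=0}^{m-1}(\zeta_k-\zeta_{k+1})X_k.\tag{7}$$

By Lemma 1 and (4),

$$X_k\ge N-\hat t^{\,k+1}\ge1-K_k-q\ge z_kL-q.\tag{8}$$

**Step 2 (a lower bound on the saving).** Put $R=\alpha g-\Omega$, which is nonnegative by Lemma 2. We claim that

$$E+R\ge(b-c)L-bq.\tag{9}$$

This is clear if $L\le q$. Otherwise, let $\rho=q/L<1$, and set $\zeta_k=\zeta_m$ for $m<k\le n$. Whenever $\zeta_k>\zeta_{k+1}$ we have $\zeta_k=z_k$, so (8) and $X_k\ge0$ yield
$$E/L\ge\sum_{k=0}^{n-1}(\zeta_k-\zeta_{k+1})(\zeta_k-\rho)^+.$$

For $k\le n-1$, put $\xi_k=\max(\zeta_k,\rho)$, and let $w=\xi_{n-1}$. For $k\le n-2$, put $\delta_k=\xi_k-\xi_{k+1}$. These $n-1$ numbers are nonnegative and sum to $1-w$.

In the sum above, term $k\le n-2$ is at least $\delta_k(\xi_k-\rho)$, and the last term equals $(w-\zeta_n)(w-\rho)$. Writing $\xi_k-\rho=(\xi_k-w)+(w-\rho)$, we get
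$$E/L\ge Q+(1-\zeta_n)(w-\rho),\qquad\text{where } Q=\sum_{k=0}^{n-2}\delta_k(\xi_k-w).$$

For $n\ge2$, the Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$Q=\frac{(1-w)^2+\sum_k\delta_k^2}{2}\ge\frac{n(1-w)^2}{2(n-1)}\ge b(1-w)-c.$$
For $n=1$ we have $w=1$ and $Q=c=0$, so $Q\ge b(1-w)-c$ holds as well. To obtain (9), it remains to show that
$$(1-\zeta_n)(w-\rho)+R/L\ge b(w-\rho).$$

If $w=\rho$ or $\zeta_n=\frac12$, this is immediate. Otherwise, (4) gives
$$\tfrac12<\zeta_n=z_m\le g/L\le\rho<w=\zeta_{n-1}.$$
In particular $\zeta_n\ne\zeta_{n-1}$, so $m=n$, and $R=\alpha g$ by Lemma 2. Also $w-\rho<\frac12$. Hence $R/L>\alpha/2>b(w-\rho)$, and (9) follows.

**Step 3 (conclusion).** By (6), $bq+R=yA+g-\Omega$. Combining (7) and (9), we obtain
$$L/2+P\le N/2+\big(y-\tfrac12\big)L+yA+g-\Omega\le y+g-\Omega,$$
because $y>\frac12$, $L\le N$ and $N+A=1$. ∎

#### 5.2.5 Putting it all together

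In the general setting, Lemma 3 contradicts Proposition 2. In the uniform setting, Lemma 4 does. Thus no job is queued at its deadline, which proves Theorems 1 and 2. ∎

## 6 Service Level Tuning Strategy

We now show that both speeds are optimal, using one family of systems that generalizes Example 1.

Choose $h,a>0$ with $\theta=(n-1)h<1$, and let $0<\varepsilon<h$. Put $r_0=0$ and $r_k=1-(n-k)h$ for $1\le k\le n$. The tasks are listed below. When they recur, all have period $1+a$.

| Task | Criticality | First release | $D$ | $C^{LO}$ | $C^{HI}$ |
|---|---|---|---|---|---|
| $\lambda_k$, $1\le k\le n$ | LO | 0 | $r_k$ | $r_k-r_{k-1}$ | |
| $\tau_k$, $1\le k<n$ (*short*) | HI | $r_k$ | $(n-k)h$ | $\varepsilon$ | $h$ |
| $\tau_n$ | HI | 0 | $1+a$ | $a$ | $1+a-\theta$ |

For a given strategy, define
$$V=\sum_{k=1}^n z_{\lambda_k}(\{\tau_1,\dots,\tau_{k-1}\})\,(r_k-r_{k-1}).$$

**Lemma 5.** *Every correct on-line scheduler for this system, even one that knows all release times, needs speed at least*
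$$\min\Big\{V+\theta+a,\ 1+\frac V{1+a}\Big\}.$$

*Proof.* Suppose that the speed $s$ is below $V+\theta+a$. In a first run, each low-criticality job demands its full WCET, each short job demands $h$, and $\tau_n$ demands $a$.

By time $r_k$, only $\tau_1,\dots,\tau_{k-1}$ can have overrun. Correctness therefore forces at least $V$ units of low-criticality work by time 1, as well as $\theta$ units on short jobs. So $\tau_n$ has received less than $a$ by time 1.

In a second run, $\tau_n$ instead demands $1+a-\theta$. The two runs are indistinguishable up to time 1. The scheduler must thus do at least $V+\theta+(1+a-\theta)$ units of work by time $1+a$. ∎

Below we check feasibility with $\varepsilon=0$. This suffices, because a positive $\varepsilon$ adds at most $n\varepsilon|I|/h$ to the demand in any interval $I$. Dividing all WCETs by $1+n\varepsilon/h$ restores feasibility and divides the bound of Lemma 5 by a factor that tends to 1 as $\varepsilon\to0$.

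For sporadic releases, it is enough to check interval lengths $\ell\le1+a$, since all tasks have that period and constrained deadlines. For such $\ell$, the largest demand is the sum of the WCETs of the tasks with $D_i\le\ell$ [18].

### 6.1 Dropping-off strategy

**Theorem 3.** *For sporadic constrained-deadline tasks, for periodic constrained-deadline tasks with offsets, and for job sets, the optimal speedup factor with at most $n$ high-criticality tasks is exactly $s_n$. This remains true when only dropping-off strategies are allowed.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, take $h=1/n$ and $a=\alpha/n$, with $\alpha$ as in (3). After any $k$ tasks have overrun, drop $\lambda_1,\dots,\lambda_k$.

Each $\lambda_k$ has WCET $1/n$ and deadline $k/n$. The short tasks have distinct relative deadlines that are multiples of $1/n$. Thus the demand of $\gamma(S)$ at length $i/n$, for $i\le n$, is at most
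$$\frac{(i-|S|)^++\min(i,|S|)}{n}=\frac in.$$
At length $1+a$ the demand is exactly $1+a$, since each overrun adds $1/n$ and each drop removes $1/n$. The system is therefore feasible for sporadic releases, and hence for the other two release models.

Here $V=1$ and $\theta=1-1/n$. The two terms in Lemma 5 are $2-(1-\alpha)/n$ and $2-\alpha/(n+\alpha)$. By (3), both equal $s_n$. ∎

### 6.2 Uniform tuning strategy

**Theorem 4.** *Consider uniform strategies and at most $n$ high-criticality tasks. For job sets and for periodic constrained-deadline tasks with offsets, the optimal speedup factor is exactly $\bar s_n$. For sporadic constrained-deadline tasks it is at most $\bar s_n$, and at least $1.66$ for all sufficiently large $n$.*

*Proof.* Theorem 2 gives the upper bounds. Let $j$ denote the number of short tasks in $S$.

**Fixed releases.** Let $s=\bar s_n$, with $y,b,c$ as in Lemma 4. Take $h=b/n$ and $a=y+c-\theta$, which is positive because $\theta<b<\frac12<y$. Let
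$$z(S)=\begin{cases}1-jh,&\tau_n\notin S,\\ \theta-jh,&\tau_n\in S.\end{cases}$$

All windows of the first jobs lie in $[0,1+a]$, so it suffices to check these jobs.

- An interval that starts after 0 contains only short jobs, and $[r_k,1]$ has demand at most $(n-k)h=1-r_k$.
- For $k<n$, the interval $[0,r_k]$ has demand at most $r_k$.
- The interval $[0,1]$ has demand $z(S)+jh\le1$.
- The interval $[0,1+a]$ has demand exactly $1+a$.

So the system is feasible. We have
$$V=1-h^2n(n-1)/2=1-c,$$
and hence $V+\theta+a=s$.

By (6), $ys=1+sc$ and $y\theta=sb\theta=2sc$. Therefore
$$y(1+a)=y(s+c-\theta)=1+sc+yc-2sc=1-c=V.$$
The second term in Lemma 5 thus equals $s$ as well.

**Sporadic releases.** For $n\ge2$, take $\theta=\frac14$ and $a=0.452$. Let $z(S)=0$ if $\tau_n\in S$, and $z(S)=1-\frac43jh$ otherwise.

- For $\ell<\frac34$, only short tasks contribute, and their demand is at most $\ell$.
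- For $\frac34\le\ell<1+a$, the demand is at most $(1-\frac43jh)\ell+jh\le\ell$.
- At $\ell=1+a$, the demand is $1+a-\theta+jh$ if $\tau_n\in S$, and $1+a-jh/3$ otherwise. Both are at most $1+a$.

So the system is feasible. Here $V=1-\frac{n}{24(n-1)}$, which tends to $\frac{23}{24}$. At that limit, both terms in Lemma 5 exceed 1.66. ∎

### 6.3 Implicit deadlines

The systems above use deadlines shorter than periods. For implicit deadlines, the fluid argument of [13], [14] extends directly to independent switches.

**Theorem 5.** *For implicit-deadline sporadic tasks with arbitrary strategies, the optimal speedup factor is $4/3$ for every $n\ge1$.*

*Proof.* Write $u_i^{LO}=C_i^{LO}/T_i$ and $u_i^{HI}=C_i^{HI}/T_i$. Run each low-criticality task at rate $z_i(S(t))u_i^{LO}$, which supplies its budget. Run each high-criticality task at rate $u_i^{LO}+u_i^{HI}/3$ until it overruns, and at rate $4u_i^{HI}/3$ afterwards.

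The total rate is the utilization of $\gamma(S(t))$ plus $\frac13\sum_{\tau_i\in\gamma_{HI}}u_i^{HI}$. By feasibility, this is at most $\frac43$. With $\mu=C_i^{LO}/C_i^{HI}$, a high-criticality job finishes within
$$T_i\Big(\frac{3\mu}{3\mu+1}+\frac{3(1-\mu)}4\Big)=T_i\Big(1-\frac{(3\mu-1)^2}{4(3\mu+1)}\Big)\le T_i.$$

The lower bound is the example of [5]. Take a low-criticality task with $C^{LO}=1$ and $T=2$, dropped on overrun, and a high-criticality task with $C^{LO}=1$, $C^{HI}=3$ and $T=4$. Both scenarios have utilization $\frac34$. Below speed 1, a correct scheduler cannot detect the overrun by time 2, and it then owes four units of work by time 4. ∎

### 6.4 Run-time complexity

FMC-PP serves at most three jobs at a time. Each job causes at most five events at which rates change: its release, its completion in each reference schedule, its overrun, and its departure from the queue.

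Processor sharing can be avoided when releases and deadlines are integers. Treat every integer as an additional event, and pad each high-criticality demand up to $C_i^{LO}$ or $C_i^{HI}$. The time of the next event is then known in advance. The at most three allocations before it can be run one after another, which leaves the state at every event unchanged.

## 7 Evaluation

The table gives the proved optimal factors, rounded to three decimals. They are worst-case values, and we make no claim about average performance.

| Number $n$ of high-criticality tasks | 1 | 2 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Arbitrary or dropping-off strategy | 1.618 | 1.781 | 1.847 | 1.883 | 1.951 | 2 |
| Uniform strategy, fixed releases | 1.618 | 1.646 | 1.656 | 1.661 | 1.671 | 1.678 |
| Classic model, job sets [3] | 1.618 | 1.618 | 1.618 | 1.618 | 1.618 | 1.618 |
| Arbitrary strategy, implicit deadlines | 1.333 | 1.333 | 1.333 | 1.333 | 1.333 | 1.333 |

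The proofs explain the gap between the first two rows. A dropping order can repeatedly select a task whose job has already been served, so the scheduler recovers nothing. A uniform reduction also applies to the work that remains.

## 8 Conclusion and Future Work

Independent mode switches cost no additional speed under implicit deadlines. Under constrained deadlines, each additional high-criticality task raises the optimal speedup factor. The factor approaches that of worst-case reservation for dropping-off strategies and stays below 1.678 for uniform tuning. FMC-PP is optimal in both cases, in the second for fixed release times.

Two questions remain open. The first is the exact factor for uniform tuning of sporadic tasks, whose limit we have placed between 1.66 and 1.678. The second is the optimal factor under constrained deadlines when the scheduler may choose the dropped tasks at run time.
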